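\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Impute}{\textsc{MinimaxImpute}}
\newcommand{\ImputeRel}{\textsc{MinimaxImputeRelaxed}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}

\title{Minimax Fairness over Arbitrarily Many Groups:\\ Optimal Guarantees When the Unlabeled Population Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for minimax group fairness grow with the number or the VC dimension of the groups. We determine what can be guaranteed when the number of labels may depend on neither, assuming that the unlabeled population is known and that labels and predictions range over finite sets. For a finite model class $H$ and an \emph{arbitrary} family of overlapping groups of mass at least $\alpha$, we show that $\tilde O(\log|H|/(\alpha\epsilon^2))$ labels suffice for worst-group classification error $2\,\OPT+\epsilon$, or $3\,\OPT+\epsilon$ if the model may not read protected attributes. Both factors are optimal as $\alpha\to0$. For squared loss the optimal factors are $4$ and $9$, and for a general loss we characterize the best guarantee given an upper bound on $\OPT$. In binary classification we also find the exact tradeoff between the approximation factors for worst-group and overall error, and we show that \emph{equalizing} group errors in this regime can force the error up to $1/2$. The results are statistical: our algorithms enumerate $H$ (or a finite approximation, for VC classes) and are not oracle-efficient.
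\end{abstract}

\section{Introduction}

Minimax group fairness asks for a model whose largest group error is as small as possible \cite{martinez}. Diana, Gill, Kearns, Kenthapadi and Roth \cite{diana} gave provably convergent algorithms for this objective and stressed three of its attractions. It gives no reward for inflating a group's error, it does not need protected attributes at prediction time, and it allows groups to overlap. The last of these invites us to protect not only the groups we thought to list, but every sizable group that the protected attributes can describe.

The obstacle is statistical. For example, $t$ binary attributes define $K=2^{2^t}$ groups, and the generalization bound of \cite{diana} asks for a number of labels proportional to $\log K=2^t$. Some dependence on the groups is unavoidable: when there are enough of them, a sample cannot even tell whether the worst-group error of a fixed model is near $0$ or equal to $1$. For this reason, work on subgroup fairness restricts the groups to a family of bounded size or VC dimension \cite{gerrymander,multical}.

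Group membership, however, is unlabeled information. A health system or a public agency often holds a record for everyone it serves, while outcomes are observed only for a small sample. We therefore suppose that the unlabeled population is known, and ask: \emph{how fair can a model be if the number of labels may not depend on the number or complexity of the groups?}

We answer this question. Although the minimax objective cannot be estimated, it can be optimized to within a small constant factor at the label cost of a single group, and the best factor can be found exactly. Our approach is to impute labels for the whole population. The imputed labels need not resemble the true ones. They only need to make no model look less fair than it really is, and this is one convex condition per model, however many groups there are.

Call a model \emph{aware} if it may read protected attributes and \emph{blind} if it may not. Let $\OPT$ be the smallest worst-group error in a class of $N$ blind models. With a known unlabeled population and finite label and prediction sets, we prove the following.
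\begin{enumerate}
\item \textbf{Guarantees for any family of groups.} From $n$ labels we learn an aware classifier such that, with probability $1-\delta$, every group $g$ has error at most
\[
2\,\OPT+O\left(\sqrt{\frac{\OPT\cdot\log(Nn/\delta)}{n_g}}+\frac{\log(Nn/\delta)}{n_g}\right),
\]
where $n_g$ is the expected number of labeled members of $g$. A blind classifier achieves the same with factor $3$. For squared loss the factors are $4$ and $9$ (Theorem~\ref{thm:free}). Given a lower bound on group mass, the classification results extend to VC classes and, with more labels, to the randomized benchmark of \cite{diana} (Theorem~\ref{thm:vc}).

\item \textbf{Optimality for every loss.} Given a bound $\gamma\ge\OPT$, the best aware and blind guarantees for any loss are the values $\Psi_2(\gamma)$ and $\Psi_3(\gamma)$ of two explicit linear programs (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular the factors $2,3,4,9$ cannot be improved. The lower bounds use groups whose mass is a small constant independent of $n$. For aware classification with $\gamma$ given, our number of labels is optimal up to a constant when the groups are small and the class is not (Theorem~\ref{thm:labels}).

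\item \textbf{The tradeoff with accuracy.} In binary classification, an aware learner that guarantees factor $c\in[2,3]$ on worst-group error can guarantee factor
\[
\beta(c)=\left(\sqrt{2c-2}-\sqrt{c-2}\right)^2
\]
on overall error, and no smaller factor holds for all group masses (Theorems~\ref{thm:relaxed} and~\ref{thm:tradeoff}).

\item \textbf{A separation from equal error rates.} Even when one of two classifiers has the same small error on every group, a learner that must nearly equalize the errors of sufficiently many groups can be forced to have error nearly $1/2$ (Theorem~\ref{thm:equal}).
\end{enumerate}
Knowledge of the population cannot simply be dropped. From labeled examples alone, no learner beats factor $1/(2\alpha)$ on groups of mass $\alpha$ (Theorem~\ref{thm:census}). Unlike the algorithms of \cite{diana}, ours are not reductions to empirical risk minimization, and their running time grows with $N$.

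\subsection{Related Work}

The sample complexity of the minimax objective with approximation factor $1$ is well understood. When $K$ groups can be sampled on demand and the class has VC dimension $d$, it is $\tilde\Theta((d+K)/\epsilon^2)$ \cite{hjz,zhang,peng}. Multi-group learning asks for more, namely to compete on each group with the best model for that group, and its bounds also depend on the family of groups \cite{rothblum,tosh,ardeshir,okoroafor}. Duchi et al.\ \cite{duchi} protect all sufficiently large subpopulations defined by covariates, using smoothness assumptions on the conditional risk. We assume nothing about the labels or the structure of the groups.

The closest technical antecedent is hypothesis selection, where one estimates a density nearly as well as the best of $N$ candidates in total variation. The estimator of Yatracos \cite{yatracos} achieves factor $3$. Bousquet, Kane and Moran \cite{bkm} showed that $3$ is optimal if a candidate must be returned and that $2$ is attainable otherwise, matching a lower bound of \cite{chan}. Bousquet et al.\ \cite{bbkem} attained factor $2$ with a nearly optimal number of samples. We take from \cite{bkm} the idea of seeking a distribution that is no farther from any candidate than the truth is. Our gap between $2$ and $3$ has a different cause, since the blind lower bound holds for arbitrary randomized models outside the class. Attias et al.\ \cite{attias} obtain a related factor-$3$ guarantee, with fewer labels thanks to unlabeled data, in adversarially robust learning.

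Our first algorithm rests on the Le Cam--Birg\'e test between convex sets of distributions \cite{lecam,birge}. Sequential forecasting against convex hypotheses was studied by Kosoy \cite{kosoy}, and Appel and Kosoy \cite{appel} prove cumulative Hellinger bounds of the kind in Theorem~\ref{thm:impute}. We do not claim that principle as new, and we give a short proof of the version we need. Our second algorithm uses the boosting argument of multicalibration \cite{multical}, with a test of its own decisions as in \cite{lossoi}. To our knowledge, the fairness guarantees, their exact characterization and the tradeoff curve are new.

\section{Framework and Preliminaries}

A \emph{population} is a finite set $U$ of unlabeled records with a distribution $D$ of full support. None of our label bounds depends on $|U|$. A record $u$ consists of features $x(u)$ and protected attributes. Labels lie in a finite set $\cY$ and predictions in a finite set $\cA$. The loss $L:\cA\times\cY\to[0,1]$ is normalized so that $L(a_0,y_0)=0$ for some pair, and is extended to distributions by taking independent draws.

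A \emph{labeling} is a map $p:U\to\Delta\cY$, and $p^*$ denotes the unknown true labeling. A \emph{model} is a map $f:U\to\Delta\cA$. It is \emph{blind} if it depends only on $x(u)$, and we say \emph{aware} when there is no such restriction. A \emph{group} is a function $g:U\to[0,1]$, such as the indicator of a set, with mass $\mu_g=\E_D[g]>0$. For an arbitrary nonempty family $\cG$ of groups, define
\[
\err_g(f,p)=\frac{1}{\mu_g}\,\E_{u\sim D}\big[g(u)L(f(u),p(u))\big],
\qquad
W(f,p)=\sup_{g\in\cG}\err_g(f,p).
\]
We write $\err(f,p)$ for the overall error, the case $g\equiv1$, and we omit $p$ when $p=p^*$.

The benchmark is a class $H$ of blind, possibly randomized models. Except in Section~\ref{sec:vc}, it has finite size $N$. The minimax problem and its relaxation \cite{diana} have the values
\[
\OPT=\min_{h\in H}W(h),\qquad
\OPT_\gamma=\min\{\err(h):h\in H,\ W(h)\le\gamma\}\quad(\gamma\ge\OPT).
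\]

\begin{assumption}[Known Population]\label{as:known}
The learner knows $U,D,\cG,H$ and $L$. It receives $n$ independent examples $(u,y)$ with $u\sim D$ and $y\sim p^*(u)$.
\end{assumption}

This assumption is in force everywhere except in Theorem~\ref{thm:census}. The optimal guarantees are expressed through short chains of random variables. One should think of $Y$ as the true label, $A$ as the prediction of the best model, $Y'$ as an imputed label, and $A'$ as the prediction of another model that fits the imputed labels.

\begin{definition}[Chain Values]
A \emph{$2$-chain} is a joint law of $(Y',A,Y)\in\cY\times\cA\times\cY$. Its links are $\E L(A,Y')$ and $\E L(A,Y)$. A \emph{$3$-chain} is a joint law of $(A',Y',A,Y)$ with $A'\in\cA$, and has the further link $\E L(A',Y')$. Maximizing over chains with all links at most $\gamma$, let
\[
\Psi_2(\gamma)=\max\ \min_{\phi:\cY\to\cA}\E L(\phi(Y'),Y),
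\qquad
\Psi_3(\gamma)=\max\ \min_{\phi:\cA\to\cA}\E L(\phi(A'),Y).
\]
\end{definition}

These are values of linear programs that depend only on $L$ and $\gamma$.

\begin{lemma}\label{lem:chain}
Let $j\in\{2,3\}$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] There is a randomized map $\phi_j$ with the following property. If $\gamma'\ge\gamma$ and a $j$-chain has links at most $\gamma'$, then applying $\phi_j$ to its first variable predicts $Y$ with expected loss at most $(\gamma'/\gamma)\Psi_j(\gamma)$. In particular $\Psi_j(\gamma')\le(\gamma'/\gamma)\Psi_j(\gamma)$.
\item[(b)] For binary $0/1$ loss, $\Psi_j(\gamma)=\min\{j\gamma,1/2\}$.
\item[(c)] For squared loss on a finite set $\cA=\cY\subset[0,1]$ containing the multiples of $1/6$, and $\gamma\le1/j^2$, we have $j^2\gamma(1-j^2\gamma)\le\Psi_j(\gamma)\le j^2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The expected loss is bilinear in the chain and the randomized map, so the minimax theorem gives $\phi_j$ for $\gamma'=\gamma$. For larger $\gamma'$, mix the chain, with weight $\gamma/\gamma'$, with the constant chain made of $a_0$ and $y_0$. The mixture has links at most $\gamma$, and the claim follows because losses are nonnegative.

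(b) The identity map has loss at most $j\gamma$ by the triangle inequality, and one of the constant maps has loss at most $1/2$. Conversely, for $j\gamma\le1/2$, let the variables be indicators of nested events with probabilities $0,\gamma,\dots,j\gamma$. The first variable is constant, so every map has loss at least $j\gamma$. Monotonicity covers larger $\gamma$.

(c) The upper bound is the triangle inequality in $L_2$. For the lower bound, let the chain be $(0,1/j,\dots,1)$ with probability $j^2\gamma$ and all zero otherwise. Each link is $\gamma$, and every map has loss at least $\mathrm{Var}(Y)$.
\end{proof}

We compare labelings by their affinity and Hellinger distance:
\[
\aff(p,q)=\E_D\sum_y\sqrt{p(y|u)q(y|u)},\qquad
\hel^2(p,q)=\E_D\sum_y\left(\sqrt{p(y|u)}-\sqrt{q(y|u)}\right)^2=2-2\,\aff(p,q).
\]
The function $\hel$ is a metric and $\hel^2$ is jointly convex. For a set $C$ of labelings, $\hel(p,C)$ is the distance from $p$ to $C$. A single Hellinger bound controls all groups at once.

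\begin{lemma}\label{lem:transfer}
For a group $g$ and a function $\psi:U\times\cY\to[0,1]$, let $F(p)=\mu_g^{-1}\E_D[g(u)\sum_y p(y|u)\psi(u,y)]$. Then $\sqrt{F(p)}\le\sqrt{F(q)}+\hel(p,q)/\sqrt{\mu_g}$.
\end{lemma}

\begin{proof}
The quantity $\sqrt{F(p)}$ is the Euclidean seminorm of $\sqrt p$ with weights $D(u)g(u)\psi(u,y)/\mu_g\le D(u)/\mu_g$. Apply the triangle inequality.
\end{proof}

\section{Imputation Game Formulation}

The labelings under which a model $h$ has worst-group error at most $\gamma$ form the set
\[
C(h,\gamma)=\{q:W(h,q)\le\gamma\}.
\]
Each group contributes one linear constraint, so this set is closed and convex, and it is known without any labels. We cannot test whether it contains $p^*$. We can, however, find a labeling close to all those sets in a given list that do contain $p^*$.

\Impute\ does this through a game in which each set has an advocate. In every round the learner announces a labeling, and each advocate replies with the nearest labeling in its set. An advocate gains weight if its reply explains the next example better than the announcement did. To keep all probabilities positive, we let $Sq$ denote the labeling that follows $q$ with probability $1-1/n$ and is uniform on $\cY$ otherwise.

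\begin{algorithm}[h]
\KwIn{nonempty closed convex sets of labelings $C_1,\dots,C_J$, examples $(u_t,y_t)_{t=1}^n$}
Independently replace each $y_t$ by a uniform label with probability $1/n$\;
Initialize $w_{1,j}:=1/J$ for all $j$\;
\For{$t=1$ \textbf{to} $n$}{
Choose a labeling $p_t$ and labelings $q_{t,j}\in SC_j$ that jointly maximize $\sum_j w_{t,j}\,\aff(p_t,q_{t,j})$\;
Update $w_{t+1,j}:=w_{t,j}\sqrt{q_{t,j}(y_t|u_t)/p_t(y_t|u_t)}$ for all $j$\;
}
\KwOut{$\bar p=\frac1n\sum_{t}p_t$}
\caption{\Impute}
\end{algorithm}

Each round maximizes a continuous concave function over a compact convex set.

For the relaxed problem we must also control overall error. Here we consider binary $0/1$ loss and groups of mass at least $\alpha$, and we identify labelings and models with functions $U\to[0,1]$. We may assume that $\cG$ is closed, since taking its closure does not change $W$. Given a target factor $c\in[2,3]$, put $\lambda=c-1$ and define
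\[
\varphi(v)=\max\{0,\,1-\lambda(1-v)\}\ \text{ for }v\le\tfrac12,
\qquad
\varphi(v)=1-\varphi(1-v)\ \text{ for }v>\tfrac12 .
\]
At $c=2$ this rule samples an imputed label, and at $c=3$ it predicts the more likely one. In \ImputeRel, a regulator names the worst group for each model under the \emph{imputed} labels. Fresh true labels are used only to check the regulator's choices, so the regulator cannot overfit them.

\begin{algorithm}[h]
\KwIn{factor $c\in[2,3]$, tolerance $\theta$}
Initialize $p\equiv1/2$\;
\Repeat{a round makes no update}{
For each $h\in H$, find $g_h\in\mathrm{argmax}_{g\in\cG}\err_g(h,p)$\;
Let $T$ consist of $1-2\varphi(p)$ and, for each $h\in H$, the functions $1-2h$ and $g_h\cdot(1-2h)$\;
From a fresh batch of examples, estimate $\E[\psi(u)(y-p(u))]$ to within $\theta/4$ for all $\psi\in T$\;
If some $\psi$ has an estimate of magnitude at least $3\theta/4$, add $\pm\theta\psi/2$ to $p$, with the sign of that estimate, and clip to $[0,1]$\;
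}
\KwOut{the labeling $p$ and the model $\varphi(p)$}
\caption{\ImputeRel}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{\Impute}

Throughout this subsection, let $r_J=\sqrt{8\ln(2J/\delta)/n}$ for $\delta\in(0,1)$.

\begin{theorem}\label{thm:impute}
With probability at least $1-\delta$, the output of \Impute\ satisfies $\hel(\bar p,C_j)\le r_J$ for every $j$ such that $p^*\in C_j$.
\end{theorem}

\begin{proof}
We first show that the total weight never increases. Fix $t$ and $u$, and let $v=\sum_jw_{t,j}\sqrt{q_{t,j}(\cdot|u)}$, a vector with positive entries. By optimality, $\sqrt{p_t(\cdot|u)}$ is the unit vector with the largest inner product with $v$, namely $v/\|v\|_2$. Hence for every $y$,
\[
\sum_jw_{t,j}\sqrt{\frac{q_{t,j}(y|u)}{p_t(y|u)}}=\|v\|_2\le\sum_jw_{t,j}.
\]
Thus all weights stay in $(0,1]$.

Now fix $j$ with $p^*\in C_j$. The labeling $q_{t,j}$ maximizes $\aff(p_t,\cdot)$ over the convex set $SC_j$, which contains $Sp^*$. The derivative in the direction of $Sp^*$ is therefore nonpositive:
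\[
\E_D\sum_y\sqrt{\frac{p_t(y|u)}{q_{t,j}(y|u)}}\,\big(Sp^*(y|u)-q_{t,j}(y|u)\big)\le0 .
\]
The modified label $y_t$ is drawn from $Sp^*(u_t)$. So, conditionally on the earlier rounds,
\[
\E\left[\frac{w_{t,j}}{w_{t+1,j}}\right]\le\aff(p_t,q_{t,j})\le\exp\left(-\tfrac12\hel^2(p_t,q_{t,j})\right).
\]
Iterating this inequality and using $w_{n+1,j}\le1$ gives
\[
\E\exp\Big(\tfrac12\sum_t\hel^2(p_t,q_{t,j})\Big)
\le\E\left[\frac{\exp\big(\frac12\sum_t\hel^2(p_t,q_{t,j})\big)}{w_{n+1,j}}\right]\le\frac1{w_{1,j}}=J .
\]
By Markov's inequality and a union bound, with probability $1-\delta$ we have $\sum_t\hel^2(p_t,q_{t,j})\le2\ln(J^2/\delta)$ for all such $j$. The average of the $q_{t,j}$ lies in $SC_j$, so convexity gives $\hel^2(\bar p,SC_j)\le2\ln(J^2/\delta)/n$. Finally, $\hel^2(q,Sq)\le\E_D\|q(u)-Sq(u)\|_1\le2/n$ for every $q$. The triangle inequality yields $\hel^2(\bar p,C_j)\le4(\ln(J^2/\delta)+1)/n\le r_J^2$.
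\end{proof}

We now turn imputed labels into predictions.

\begin{theorem}\label{thm:upper}
Fix any loss, and suppose the learner is given $\gamma>0$ with $\OPT\le\gamma$. It can output an aware model $f_2$ and a blind model $f_3$ such that, with probability at least $1-\delta$, every $g\in\cG$ satisfies
\[
\err_g(f_2)\le\left(\sqrt{\Psi_2(\gamma)}+\frac{r_N}{\sqrt{\mu_g}}\right)^2,
\qquad
\err_g(f_3)\le\Psi_3(\gamma)\left(1+\frac{2r_N}{\sqrt{\gamma\mu_g}}\right)^2 .
\]
The learner does not depend on $\delta$.
\end{theorem}

\begin{proof}
Run \Impute\ on the nonempty sets $C(h,\gamma)$, $h\in H$. On input $u$, the model $f_2$ draws a label from $\bar p(u)$ and applies the map $\phi_2$ of Lemma~\ref{lem:chain}. The model $f_3$ applies $\phi_3$ to the prediction of a model $\hat h\in H$ that minimizes $\hel(\bar p,C(\hat h,\gamma))$.

Let $h^*$ attain $\OPT$. On the event of Theorem~\ref{thm:impute} there is $q\in C(h^*,\gamma)$ with $\hel(\bar p,q)\le r_N$. Fix $g\in\cG$. Draw $u$ with probability $D(u)g(u)/\mu_g$, and then draw independently
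\[
A'\sim\hat h(u),\qquad Y'\sim q(u),\qquad A\sim h^*(u),\qquad Y\sim p^*(u).
\]
The links of the $2$-chain $(Y',A,Y)$ are $\err_g(h^*,q)$ and $\err_g(h^*)$, both at most $\gamma$. Hence $\E L(\phi_2(Y'),Y)\le\Psi_2(\gamma)$. Lemma~\ref{lem:transfer} with $\psi(u,y')=L(\phi_2(y'),p^*(u))$ lets us replace $q$ by $\bar p$, which gives the first bound.

By the choice of $\hat h$, some $q'\in C(\hat h,\gamma)$ is within $r_N$ of $\bar p$, and so within $2r_N$ of $q$. By Lemma~\ref{lem:transfer}, the remaining link satisfies
\[
\E L(A',Y')=\err_g(\hat h,q)\le\big(\sqrt\gamma+2r_N/\sqrt{\mu_g}\big)^2 .
\]
Lemma~\ref{lem:chain}(a) gives the second bound.
\end{proof}

For the standard losses, no bound on $\OPT$ is needed.

\begin{theorem}\label{thm:free}
Let $\cA=\cY$. Let $(c_2,c_3)=(2,3)$ for $0/1$ loss, and $(c_2,c_3)=(4,9)$ for squared loss on a finite subset of $[0,1]$. The learner can output an aware model $f_2$ and a model $f_3\in H$ such that, with probability at least $1-\delta$,
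\[
\err_g(f_j)\le c_j\left(\sqrt{\OPT}+3\sqrt{\frac{8\ln(2N(n+1)/\delta)}{n\mu_g}}\right)^2
\qquad\text{for all }g\in\cG\text{ and }j\in\{2,3\}.
\]
\end{theorem}

\begin{proof}
Run \Impute\ on the nonempty sets $C(h,i/n)$ with $h\in H$ and $0\le i\le n$, and put $r=r_{N(n+1)}$. Let $f_2=\bar p$. Among the pairs $(h,i)$ with $\hel(\bar p,C(h,i/n))\le r$, choose one with the smallest $i$ and let $f_3$ be its model.

Let $\gamma=\lceil n\OPT\rceil/n$, so that $\sqrt\gamma\le\sqrt{\OPT}+r$. On the event of Theorem~\ref{thm:impute}, both $C(h^*,\gamma)$ and $C(f_3,\gamma)$ are within $r$ of $\bar p$. Form the chains of the preceding proof with $\hat h=f_3$. By the triangle inequality, the expected loss between the ends of a $j$-chain is at most $c_j$ times its largest link. The same two uses of Lemma~\ref{lem:transfer} now give
\[
\err_g(f_2)\le\big(\sqrt{c_2\gamma}+r/\sqrt{\mu_g}\big)^2,
\qquad
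\err_g(f_3)\le c_3\big(\sqrt\gamma+2r/\sqrt{\mu_g}\big)^2 .
\]
Since $\mu_g\le1$, both are at most the stated bound.
\end{proof}

\subsection{\ImputeRel}

Recall that $\beta(c)=(\sqrt{2c-2}-\sqrt{c-2})^2$. It decreases from $\beta(2)=2$ to $\beta(3)=1$.

\begin{theorem}\label{thm:relaxed}
Consider binary $0/1$ loss and groups of mass at least $\alpha$. Let $c\in[2,3]$, $\epsilon\in(0,1)$ and $\theta=\alpha\epsilon/3$. With probability at least $1-\delta$, \ImputeRel\ stops after $O(\theta^{-2})$ rounds and $O(\theta^{-4}\log(N/(\theta\delta)))$ labels, and the following hold.
\begin{enumerate}
\item[(a)] The aware model $f=\varphi(p)$ satisfies $W(f)\le c\,\OPT+\epsilon$ and $\err(f)\le\beta(c)\min_{h\in H}\err(h)+\epsilon$.
\item[(b)] For any $\gamma\ge\OPT$, a model $\hat h\in H$ that minimizes $\err(h,p)$ subject to $W(h,p)\le\gamma+\theta/\alpha$ satisfies $W(\hat h)\le3\gamma+\epsilon$ and $\err(\hat h)\le\OPT_\gamma+\epsilon$.
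\end{enumerate}
\end{theorem}

\begin{proof}
By Hoeffding's inequality, batches of size $O(\theta^{-2}\log(N/(\theta\delta)))$ make all estimates in the first $\theta^{-2}+1$ rounds accurate with probability $1-\delta$. Each update then uses a function $|\psi|\le1$ with $|\E_D[\psi(p^*-p)]|\ge\theta/2$. It lowers $\E_D(p-p^*)^2$ by at least $\theta^2/2-\theta^2/4$, and clipping cannot raise this potential. The potential starts at no more than $1/4$, so there are at most $\theta^{-2}$ updates. At termination, $|\E_D[\psi(p^*-p)]|\le\theta$ for all $\psi\in T$.

The loss of predicting $1$ with probability $a$, when the label is $1$ with probability $v$, is $L(a,v)=a+v(1-2a)$. The three kinds of tests therefore give, for all $h\in H$,
\begin{equation}\label{eq:tests}
W(h,p)=\err_{g_h}(h,p)\le W(h)+\frac\theta\alpha,\qquad
|\err(h,p)-\err(h)|\le\theta,\qquad
\err(f)\le\err(f,p)+\theta .
\end{equation}

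(a) The definition of $\varphi$ gives $\varphi(v)\le\lambda v$ and $1-\varphi(v)\le\lambda(1-v)$ for all $v$. So at each record, $f$ and $h$ disagree with probability $(1-h)f+h(1-f)\le\lambda L(h,p)$. It follows that
\[
W(f)\le W(h)+\lambda W(h,p)\le c\,W(h)+2\theta/\alpha .
\]
For overall error, suppose $0<v\le1/2$ and $1-\lambda(1-v)\ge0$. The AM--GM inequality gives
\begin{equation}\label{eq:beta}
\frac{L(\varphi(v),v)}{v}=1+\frac{(1-\lambda(1-v))(1-2v)}{v}
=3\lambda-1-2\lambda v-\frac{\lambda-1}{v}
\le3\lambda-1-2\sqrt{2\lambda(\lambda-1)}=\beta(c).
\end{equation}
For all other $v\le1/2$ we have $\varphi(v)=0$ and $L(\varphi(v),v)=v$. By symmetry, $L(\varphi(v),v)\le\beta(c)\min\{v,1-v\}\le\beta(c)L(a,v)$ for all $a$ and $v$. With (\ref{eq:tests}), this gives $\err(f)\le\beta(c)\err(h)+3\theta$ for every $h\in H$.

(b) Let $h^*$ attain $\OPT_\gamma$. By (\ref{eq:tests}) it is feasible for the imputed problem, so $\err(\hat h)\le\OPT_\gamma+2\theta$. The triangle inequality gives $W(\hat h)\le W(\hat h,p)+W(h^*,p)+W(h^*)\le3\gamma+2\theta/\alpha$.
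\end{proof}

This algorithm accesses $\cG$ only by finding the group on which a known function has the largest average. For the family of all fractional groups of mass at least $\alpha$ that are functions of the protected attributes, this is done by sorting the attribute values by their conditional averages.

\subsection{VC Classes and Randomized Benchmarks}\label{sec:vc}

Diana et al.\ \cite{diana} work with classes of finite VC dimension and compete with the best mixture, whose value is $\OPT_\Delta=\min_{h\in\Delta H}W(h)$. Both features reduce to the finite case. We prove the following in Appendix~\ref{app:vc}.

\begin{theorem}\label{thm:vc}
Consider binary $0/1$ loss, a class $H$ of deterministic blind classifiers of VC dimension $d\ge1$, and groups of mass at least $\alpha$. Let $\epsilon,\delta,\kappa\in(0,1/2)$. Let $c=2$ for aware output and $c=3$ for blind output. There is an absolute constant $C$ such that each of the following can be achieved with probability at least $1-\delta$:
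\begin{align*}
W(f)&\le c\,\OPT+\epsilon &&\text{when}\quad n\ge C\,\frac{\OPT+\epsilon}{\alpha\epsilon^2}\left(d\log\frac1{\alpha\epsilon}+\log\frac1\delta\right);\\
W(f)&\le(c+\kappa)\OPT_\Delta+\epsilon &&\text{when}\quad n\ge\frac{C}{\alpha\kappa\epsilon}\left(\frac{d}{\kappa\epsilon}\log^2\frac1{\alpha\epsilon}+\log\frac1\delta\right).
\end{align*}
The blind output lies in $H$ in the first case and in $\Delta H$ in the second.
\end{theorem}

Taking $\kappa=\epsilon$ gives factors $2$ and $3$ against mixtures, with additive error $2\epsilon$.

\section{Lower Bounds}

All of our lower bounds hide one unusual group among many ordinary ones. They hold for randomized learners with unlimited computation.

\subsection{Hiding a Group}

Start with a distribution $P_0$ on a finite set $Z\times\cY$, whose labeling we call $p_0$, and with rates $\rho:Z\to(0,1)$ and $\rho':Z\times\cY\to[0,1]$. A record is $u=(z,s)$, where $s\in\{0,1\}^K$ consists of protected attributes. Let $G_k=\{s_k=1\}$.
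\begin{itemize}
\item Under $P_\emptyset$, draw $(z,y)\sim P_0$ and set each $s_k=1$ independently with probability $\rho(z)$.
\item Under $P_k$, for $k\in[K]$, do the same except that $s_k=1$ with probability $\rho'(z,y)$.
\end{itemize}
For a model $f$, let $\bar f(z)$ be the average of $f(z,s)$ over $s$ given $z$ under $P_\emptyset$. Write $f_\Sigma$ for the output of a learner on a sample $\Sigma$. The next lemma, a second-moment argument proved in Appendix~\ref{app:hide}, says that for large $K$ the learner acts as if its data came from $P_\emptyset$.

\begin{lemma}\label{lem:hide}
Let $B=\max_z\max\{1/\rho(z),1/(1-\rho(z))\}$. Fix $E\subseteq Z\times\{0,1\}$ such that the event $E_k=\{(z,s_k)\in E\}$ has probability $\mu>0$ under $P_k$, and let $Q$ be the law of $(z,y)$ given $E_k$ under $P_k$. Then every learner satisfies
\[
\left|\frac1K\sum_{k=1}^K\E_{\Sigma\sim P_k^n}\E_{P_k}\big[L(f_\Sigma(u),y)\mid E_k\big]
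-\E_{\Sigma\sim P_\emptyset^n}\E_Q L(\bar f_\Sigma(z),y)\right|\le\frac{2B^{n+1}}{\mu\sqrt K}.
\]
Moreover, $\frac1K\sum_kP_k^n$ is within $B^n/\sqrt K$ of $P_\emptyset^n$ in total variation.
\end{lemma}

To \emph{plant} a labeling $q:Z\to\Delta\cY$ that satisfies $\rho(z)q(y|z)\le p_0(y|z)$, we set $\rho'=\rho q/p_0$. Then $u$ has the same law under $P_\emptyset$ and every $P_k$, so these distributions are different labelings of one known population. Under $P_k$, labels follow $q$ inside $G_k$ and $(p_0-\rho q)/(1-\rho)$ outside it. Within any other group $G_{k'}$, the label given $z$ follows $p_0$.

For example, let $Z$ be a single point, let $\rho=p_0(1)=\alpha$, and plant the label $1$. The constant classifier $0$ has worst-group error $\alpha$ under $P_\emptyset$ and $1$ under every $P_k$. For large $K$ no test distinguishes these cases, as claimed in the introduction.

\subsection{Optimality for Every Loss}

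\begin{theorem}\label{thm:lower}
Fix a loss, $\gamma,\epsilon>0$ and $j\in\{2,3\}$. There are a finite class $H$ and $\alpha>0$ such that for every $n$ there is a population with $2^{O(n)}$ groups of mass $\alpha$ on which the following holds. For every learner, required to have blind output if $j=3$, some true labeling has
\[
\OPT\le\gamma\qquad\text{and}\qquad\E\,W(f)\ge\Psi_j(\gamma)-\epsilon .
\]
The same holds for the family of all groups of mass at least $\alpha$ that are functions of the protected attributes.
\end{theorem}

\begin{proof}
Let $\xi>0$ be small, let $\gamma'=\gamma-2\xi$, and let $\pi$ be a chain attaining $\Psi_j(\gamma')$. We prove the bound $\Psi_j(\gamma')-2\xi$, which suffices by Lemma~\ref{lem:chain}(a).

In both constructions, each $z$ has a \emph{nominal label}. The labeling $p_0$ gives this label with probability $1-\xi$ and a uniform label otherwise, and $\rho\equiv\xi/|\cY|$. Then any $q$ can be planted, and outside $G_k$ the label is still nominal with probability at least $1-\xi$. We take $K=2^{O(n)}$ large enough that the error in Lemma~\ref{lem:hide} is at most $\xi$. We will exhibit a model with error at most $\gamma$ conditionally on \emph{every} value of the protected attributes, which covers both families of groups.

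\emph{Aware models.} Let $z=x=(y',i)$, where $y'\sim\pi(Y')$ is the nominal label and $i$ is uniform in $[m]$. Let $H$ consist of all maps $Z\to\cA$. Choose $h\in H$ at random, with independent values $h(y',i)\sim\pi(A\mid Y'=y')$, and plant
\[
q_h(z)=\pi\big(Y\mid Y'=y',\,A=h(z)\big).
\]
The quantities $\E_zL(h(z),y')$ and $\E_zL(h(z),q_h(z))$ are averages of $m$ independent variables in $[0,1]$ whose means are the links of $\pi$. For large $m$, both are at most $\gamma'+\xi$ except with probability $\xi$. In that case call $h$ good. A good $h$ has error at most $\gamma$ under $P_k$ given any value of $s$.

Under $P_\emptyset$ the learner's output is independent of $h$, and the average of $q_h(y',i)$ over $h$ is $\pi(Y\mid Y'=y')$. The expected loss of $\bar f$ against $q_h$ is thus at least $\Psi_2(\gamma')$. By Lemma~\ref{lem:hide}, the expected error on $G_k$ under $P_k$, averaged over $h$ and $k$, is at least $\Psi_2(\gamma')-\xi$. Discarding the $h$ that are not good costs at most $\xi$ more.

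\emph{Blind models.} We add a protected attribute $i\in[m]$, the \emph{cohort}, and arrange that each feature vector is shared by many cohorts. Let $\ell=\lceil|\cY|/\xi^2\rceil$ and $m=\lceil\ell/\xi\rceil$. Draw $a'\sim\pi(A')$, a uniform $\ell$-subset $I\subseteq[m]$, and independent pairs $(y'_l,a_l)\sim\pi(Y',A\mid A'=a')$ for $l\in I$. The features are
\[
x=\big(a',\,I,\,(y'_l,a_l)_{l\in I}\big).
\]
The cohort $i$ is uniform in $I$. We set $z=(x,i)$, with nominal label $y'_i$. The groups are the intersections of a cohort with some $G_k$, each of mass $\rho/m$. The class is $H=\{h_1,\dots,h_m\}$, where $h_l(x)=a_l$ if $l\in I$ and $h_l(x)=a'$ otherwise.

Choose $i^*\in[m]$ uniformly. Plant the labeling that equals $\pi(Y\mid a',y'_i,a_i)$ when $i=i^*$ and equals $p_0$ otherwise. Under $P_k$, the error of $h_{i^*}$ given $(i,s)$ is at most
\[
\begin{cases}
\E L(A,Y)&\text{if }i=i^*\text{ and }s_k=1,\\
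\E L(A,Y')+\xi&\text{if }i=i^*\text{ and }s_k=0,\\
\E L(A',Y')+2\xi&\text{if }i\ne i^*.
\end{cases}
\]
The last case uses $\Pr[i^*\in I\mid i]\le\ell/m\le\xi$. All three values are at most $\gamma$.

Under $P_\emptyset$ the output $f$ is independent of $i^*$, and $\bar f=f$ depends only on $x$. The cohorts have equal mass. So the loss of $f$ against the planted labels of cohort $i^*$, averaged over $i^*$, is
\[
\E_xL\Big(f(x),\ \frac1\ell\sum_{l\in I}\pi(Y\mid a',y'_l,a_l)\Big).
\]
Given $a'$ and $I$, the second argument is an average of $\ell$ independent probability vectors with mean $\pi(Y\mid A'=a')$. Its expected $\ell_1$ distance from that mean is at most $\sqrt{|\cY|/\ell}\le\xi$. The displayed loss is therefore at least $\Psi_3(\gamma')-\xi$. Lemma~\ref{lem:hide}, applied to the event $\{i=i^*,s_k=1\}$, completes the proof.
\end{proof}

With Theorem~\ref{thm:upper}, this identifies $\Psi_2$ and $\Psi_3$ as the optimal guarantees. By Lemma~\ref{lem:chain}, the factors $2,3,4,9$ in Theorem~\ref{thm:free} cannot be lowered. Note that the benchmark is blind throughout. The gap between the aware and blind factors is thus a purely statistical cost of withholding protected attributes at prediction time.

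\subsection{The Number of Labels}

For binary $0/1$ loss, $N\ge2$, $\epsilon\le\gamma$ and groups of mass at least $\alpha$, integrating the tail bound of Theorem~\ref{thm:upper} shows that $O(\gamma\log N/(\alpha\epsilon^2))$ labels give $\E\,W(f_2)\le2\gamma+\epsilon$. The usual agnostic lower bounds do not apply here, because the factor $2$ leaves slack. The rate is nevertheless tight.

\begin{theorem}\label{thm:labels}
Consider binary $0/1$ loss. Let $0<\gamma\le1/8$, $0<\epsilon\le\gamma/4$, $0<\alpha\le\epsilon/(4\gamma)$ and $N\ge(4\gamma/\epsilon)^4$. If $n\le\gamma\ln N/(64\alpha\epsilon^2)$, then there are a population, a family of groups of mass $\alpha$ and a class of $N$ models such that, for every learner, some true labeling has $\OPT\le\gamma$ and $\E\,W(f)>2\gamma+\epsilon$.
\end{theorem}

\begin{proof}
Put $\tau=\epsilon/\gamma\le1/4$, $b=2(1-\alpha)\gamma/(1-2\tau)\le4\gamma$ and $\nu=\gamma/(1-b)\le1/4$. With probability $2\alpha b$, let $z=x$ be uniform on the cube $\{0,1\}^N$, and otherwise let $z=\bot$. Set $\rho=1/2$ on the cube and $\rho(\bot)=\alpha(1-b)/(1-2\alpha b)\le\alpha$. Each $G_k$ then has mass $\alpha$, with a fraction $b$ of it on the cube. Let $h_j(z)=z_j$ on the cube and $h_j(\bot)=0$.

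For each $j\in[N]$, define $P_0^j$ by $\Pr[y=z_j\mid z]=1/2+\tau$ on the cube and $\Pr[y=1\mid\bot]=\rho(\bot)\nu$. Plant the labeling with $y=z_j$ on the cube and $\Pr[y=1\mid\bot]=\nu$. Then $h_j$ has error $\gamma$ on the planted group, and error $b(1/2-\tau)+\rho(\bot)\gamma\le\gamma$ on the others.

Let $e_j=\E[(2\bar f(z)-1)(2z_j-1)]$ for $z$ uniform on the cube. The loss of $\bar f$ against the planted labels is at least $\gamma+\frac b2(1-e_j)$, and $\sum_je_j^2\le1$ by Bessel's inequality. Under $P^j_\emptyset$ the attributes are generated from $z$ by a rule that does not depend on $j$. Compare this distribution with the reference in which labels on the cube are fair coins. The likelihood ratio of $n$ examples has second moment $(1+8\alpha b\tau^2)^n\le\sqrt N$ under the reference. By Cauchy--Schwarz,
\[
\frac1N\sum_j\E_{\Sigma\sim(P^j_\emptyset)^n}[e_j]\le\sqrt{\sqrt N\cdot\frac1N}=N^{-1/4}\le\frac\tau4 .
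\]
The loss averaged over $j$ is thus at least
\[
\gamma+\gamma\,\frac{(1-\tau/4)^2}{1-2\tau}\ge\gamma+\gamma\left(1-\frac\tau2\right)(1+2\tau)\ge2\gamma+\frac54\epsilon .
\]
Apply Lemma~\ref{lem:hide} for each $j$, with $K$ large enough that its error is below $\epsilon/4$.
\end{proof}

\subsection{The Fairness/Accuracy Tradeoff}\label{sec:tradeoff}

In the rest of this section the loss is binary $0/1$ loss. Call a pair $(\beta,c)$ of nonnegative numbers \emph{attainable} if for all $N$ and all $\alpha,\gamma,\epsilon,\delta>0$ there is an $n$ with the following property. For every population, every family of groups of mass at least $\alpha$ and every class of $N$ models, some learner using $n$ labels guarantees that, whenever $\OPT\le\gamma$,
\[
\Pr\big[\err(f)\le\beta\,\OPT_\gamma+\epsilon\ \text{ and }\ W(f)\le c\gamma+\epsilon\big]\ge1-\delta .
\]

\begin{theorem}\label{thm:tradeoff}
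A pair $(\beta,c)$ is attainable if and only if $c\ge2$ and $\beta\ge\beta(\min\{c,3\})$. It is attainable with blind output if and only if $c\ge3$ and $\beta\ge1$.
\end{theorem}

The proof uses an instance that we will need again. Fix $0<\gamma\le1/4$ and $0<\alpha\le v\le1/2$, and put
\[
b=\frac{(1-\alpha)\gamma}{1-v}\le\frac12,\qquad\nu=\frac{\gamma}{1-b}\le\frac12 .
\]
Let $z=x\in\{0,1\}$ with $\Pr[z=1]=b$. Let $p_0(1|1)=v$, $p_0(1|0)=\alpha\nu$ and $\rho\equiv\alpha$. The class consists of $h_\sigma(z)=\sigma z$ for $\sigma\in\{0,1\}$. Let $q^\sigma$ give the label $\sigma$ at $z=1$, and the label $1$ with probability $\nu$ at $z=0$. Both labelings can be planted. When $q^1$ is planted, $h_1$ has error exactly $\gamma$ on every group. Write $m_z=\E\bar f_\Sigma(z)$ for $\Sigma\sim P_\emptyset^n$.

\begin{proof}
Sufficiency is Theorem~\ref{thm:relaxed}. For necessity, use the instance above with $\gamma=1/8$ and $v<1/2$.

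Under $P_\emptyset$, the model $h_0$ has error $bv+\alpha\gamma\le\gamma$ overall and on every group. The guarantee on overall error gives
\[
b\big(v+m_1(1-2v)\big)\le\beta(bv+\alpha\gamma)+\epsilon+\delta .
\]
Now plant $q^1$. The expected loss of $\bar f$ against the planted labels is at least $\gamma+b(1-m_1)$. For large $K$, Lemma~\ref{lem:hide} and the worst-group guarantee give
\[
\gamma+b(1-m_1)\le c\gamma+2\epsilon+\delta .
\]
Eliminate $m_1\ge0$ from these inequalities, let $\epsilon,\delta\to0$, and then let $\alpha\to0$. With $\lambda=c-1$ we obtain
\[
\beta\ge1+\frac{\max\{0,1-\lambda(1-v)\}(1-2v)}{v}\qquad\text{for all }v\in(0,1/2).
\]
In particular $\beta\ge1$. If $c<2$, the right side is unbounded as $v\to0$. If $c\in[2,3]$, it tends to $\beta(c)$ as $v\to\sqrt{(\lambda-1)/(2\lambda)}$, the point of $[1-1/\lambda,1/2]$ at which (\ref{eq:beta}) is tight. Finally, blind output requires $c\ge3$ by Theorem~\ref{thm:lower}.
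\end{proof}

\subsection{Minimax versus Equal Error Rates}

Diana et al.\ \cite{diana} observed experimentally that equalizing errors can make every group worse off. With enough groups, statistical uncertainty alone forces the extreme form of this effect, even when the class contains an accurate model with exactly equal errors.

\begin{theorem}\label{thm:equal}
Let $0<\gamma\le1/4$ and $\epsilon>0$. For every $n$ there are a population, a family of groups of mass $2\gamma$ and a class of two classifiers with the following property. For every learner there is a true labeling under which one of the two classifiers has error exactly $\gamma$ on every group, and yet
\[
\E\big[W(f)-\err(f)\big]\ge\gamma\big(1-2\,\E\,\err(f)\big)-\epsilon .
\]
\end{theorem}

\begin{proof}
Use the instance of Section~\ref{sec:tradeoff} with $v=1/2$ and $\alpha=2\gamma$, so that $b=2\gamma(1-2\gamma)$. Plant $q^\sigma$ for a uniform $\sigma$. Then $h_\sigma$ has error exactly $\gamma$ on every group. Under $P_\emptyset$, the expected overall error of $\bar f$ is
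\[
e=\gamma+m_0(1-2\gamma).
\]
Its expected loss against the planted labels, averaged over $\sigma$, is $b/2+\gamma+m_0(1-b-2\gamma)$. This exceeds $e$ by $\frac b2(1-2m_0)=\gamma(1-2e)$. Apply Lemma~\ref{lem:hide} both to $G_k$ and to the whole population. For large $K$, the average over $\sigma$ and $k$ of $\E[\err_{G_k}(f)-\err(f)-\gamma(1-2\,\err(f))]$ is at least $-\epsilon$. Some choice of $\sigma$ and $k$ does at least as well as the average.
\end{proof}

A learner that keeps the disparity far below $\gamma$ must therefore be about as inaccurate as a coin flip. On the same instances, Theorem~\ref{thm:upper} brings every group's error down to about $2\gamma$, with a number of labels independent of $K$.

\subsection{The Need for Unlabeled Data}

\begin{theorem}\label{thm:census}
Let $0<\gamma<\alpha\le1/2$ and $\epsilon>0$. For every $n$ there are a set $U$, a family $\cG$ and a class of two classifiers such that every learner that is not given $D$ fails as follows. For some $D$ and $p^*$, all groups have mass $\alpha$ and $\OPT\le\gamma$, but $\E\,W(f)\ge\gamma/(2\alpha)-\epsilon$.
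\end{theorem}

\begin{proof}
Let $z=x\in\{0,1\}$ with $\Pr[z=1]=2\gamma$. The label is $0$ at $z=0$ and a fair coin at $z=1$. Let $\rho\equiv\alpha$. For a uniform $\sigma\in\{0,1\}$, set $\rho'(1,\sigma)=1$, $\rho'(1,1-\sigma)=0$ and $\rho'(0,0)=(\alpha-\gamma)/(1-2\gamma)$. Under $P_k$ all groups have mass $\alpha$, and $h_\sigma(z)=\sigma z$ has error at most $\gamma$ on each. A fraction $\gamma/\alpha$ of $G_k$ has $(z,y)=(1,\sigma)$. Under $P_\emptyset$ the output is independent of $\sigma$, so on average it errs on half of this fraction. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

This applies in particular to minimizing the worst-group error on the labeled sample.

\section{Conclusion}

When the unlabeled population is known, minimax fairness can be approximated over any family of groups at the label cost of its smallest group. We have determined the best guarantee for every finite loss, with and without protected attributes at prediction time, along with the exact tradeoff against overall error in binary classification. Equal error rates admit no comparable guarantee, which adds a statistical reason to prefer the minimax objective.

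Several questions remain open. We do not know whether these guarantees can be obtained by an oracle-efficient algorithm. We have not determined the optimal factor for a fixed minimum mass $\alpha$, or the optimal number of labels against mixtures or along the tradeoff curve. Finally, false positive and false negative rates condition on the unknown label, and so fall outside our characterization.

\appendix

\section{Proof of Theorem~\ref{thm:vc}}\label{app:vc}

\begin{proof}
Haussler's packing bound \cite{haussler} states that, for any distribution and any $\zeta\in(0,1]$, a class of VC dimension $d$ has a subset of size at most $e(d+1)(2e/\zeta)^d$ that comes within disagreement probability $\zeta$ of every member. Let $H_0$ be such a subset for $D$ and $\zeta=\alpha\epsilon$. It can be found without labels, and $\ln|H_0|=O(d\log(1/(\alpha\epsilon)))$. Replacing a classifier by its nearest member of $H_0$ changes each group error by at most $\epsilon$.

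Theorem~\ref{thm:free} applied to $H_0$ gives
\[
W(f)\le c\big(\sqrt{\OPT+\epsilon}+3r/\sqrt\alpha\big)^2,\qquad r^2=8\ln(2|H_0|(n+1)/\delta)/n .
\]
For the first stated sample size, $r^2\le\alpha\epsilon^2/(\OPT+\epsilon)$, and so $W(f)\le c\,\OPT+O(\epsilon)$.

For the second claim, let $h^*$ be a mixture over $H_0$ with $W(h^*)\le\OPT_\Delta+\epsilon$. Let $\tilde h$ be the uniform mixture of $k=\lceil2\ln(1/(\alpha\epsilon))/(\kappa\epsilon)\rceil$ independent draws from $h^*$. Fix $u$ and put $v=L(h^*(u),p^*(u))$. Then $L(\tilde h(u),p^*(u))$ is an average of $k$ independent variables in $[0,1]$ with mean $v$. The Chernoff bound with parameter $\ln(1+\kappa)$ gives
\[
\Pr\big[L(\tilde h(u),p^*(u))\ge(1+\kappa)v+\epsilon\big]
\le\exp\big(k\kappa v-k((1+\kappa)v+\epsilon)\ln(1+\kappa)\big)\le e^{-k\kappa\epsilon/2}\le\alpha\epsilon .
\]
So for some outcome of the draws, the records at which this event occurs have total mass at most $\alpha\epsilon$. They make up at most an $\epsilon$ fraction of any group, and hence $W(\tilde h)\le(1+\kappa)W(h^*)+2\epsilon$.

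Now apply Theorem~\ref{thm:free} to the class of all uniform mixtures of $k$ members of $H_0$, which has size at most $|H_0|^k$. For the second stated sample size, the corresponding $r$ satisfies $r^2\le\alpha\kappa\epsilon$. Therefore
\[
W(f)\le c(1+\kappa)W(\tilde h)+9c(1+1/\kappa)r^2/\alpha\le(c+O(\kappa))\OPT_\Delta+O(\epsilon).
\]
Rescaling $\epsilon$ and $\kappa$ by constants proves both claims.
\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\begin{proof}
The likelihood ratio $\Lambda_k=dP_k/dP_\emptyset$ is a function of $(z,y,s_k)$. It is at most $B$, and under $P_\emptyset$ it has conditional mean $1$ given $(z,y)$. Under $P_\emptyset^n$, conditionally on all the pairs $(z,y)$ in the sample, the $K$ ratios $dP_k^n/dP_\emptyset^n$ are thus independent, have mean $1$ and lie in $[0,B^n]$. Their average has expected distance at most $B^n/\sqrt K$ from $1$. This proves the total variation bound.

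Next let $\omega_k=\Lambda_k\mathbf 1_{E_k}/\mu$. Its conditional mean given $(z,y)$ under $P_\emptyset$ is $\bar\omega=dQ/dP_0$. The functions $\chi_k=\omega_k-\bar\omega$ are bounded in absolute value by $B/\mu$. They are orthogonal in $L_2(P_\emptyset)$, because they are centered and independent given $(z,y)$.

Fix a model $f$ and put $F=L(f(u),y)$. Since $s$ is independent of $y$ given $z$ under $P_\emptyset$,
\[
\E_{P_k}[F\mid E_k]=\E_{P_\emptyset}[F\omega_k]=\E_QL(\bar f(z),y)+\E_{P_\emptyset}[F\chi_k].
\]
Bessel's inequality gives $\sum_k(\E_{P_\emptyset}[F\chi_k])^2\le(B/\mu)^2$, so $\frac1K\sum_k|\E_{P_\emptyset}[F\chi_k]|\le B/(\mu\sqrt K)$ for every $f$.

Now let $f=f_\Sigma$, and average over $k$ and $\Sigma\sim P_k^n$. Because $P_k^n\le B^nP_\emptyset^n$, the second term contributes at most $B^{n+1}/(\mu\sqrt K)$ in absolute value. The first term lies in $[0,1]$ and does not involve $k$. By the total variation bound, replacing the law of $\Sigma$ with $P_\emptyset^n$ changes its expectation by at most $B^n/\sqrt K$. Adding the two errors proves the lemma.
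\end{proof}

\end{document}
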